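# Quantal Response Makes Robust Aggregation Exponentially Cheaper

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker consults $n$ experts whose signals are conditionally independent and identically distributed. She knows the prior but not the signal structure, and each expert picks one option from a common menu. How many options does she need in order to match, on every signal structure, a Bayesian who knows the structure and sees all the signals? For perfectly rational experts we prove that the answer is $\Theta(\sqrt n)$. For experts who follow logit quantal response it is $\Theta((\log n/\log\log n)^2)$, and for arbitrary stochastic responses it is $\Theta(\log n)$. Below these thresholds, no menu and no aggregator has asymptotically smaller worst-case regret than ignoring the experts. The advantage of noise survives unknown and unequal rationality levels. It grows with the number $k$ of states: rational experts need $\Theta(n^{(k-1)/2})$ options, while polylogarithmically many suffice under quantal response.

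## 1 Introduction

You hire ten thousand auditors to inspect a firm that is equally likely to be sound or failing. Each may come across a red flag, and flags are twice as common in failing firms. The auditors are perfectly rational, so they say SELL exactly when they have seen a flag. Two percent say SELL. Should you?

You cannot tell. If the flag rates are 1% and 2%, the firm is almost surely failing. If they are 2% and 4%, it is almost surely sound. The auditors who saw a flag cannot help, since their posterior of failure is $2/3$ in both cases. The answer lies with those who saw nothing. Their posterior is about $0.4975$ in the first case and $0.4948$ in the second.

A finer ballot helps only if it happens to separate these two numbers, because a rational expert treats all beliefs in one ballot category alike. A noisy expert's choice probabilities move with every change in her belief, and a large group can reveal that movement.

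Huang, Xia and Kong (2026) model such noise by quantal response (McKelvey and Palfrey, 1995). They ask how to combine decisions without knowing the signal structure, and whether imperfect experts can then beat perfect ones. For binary votes, they prove that majority voting has minimax regret when rationality is low. They also exhibit a signal structure on which noise raises utility. Their evidence for a *worst-case* advantage is numerical, for $n\le5$, and uses a benchmark that sees only the noisy reports.

We let the decision maker choose the ballot, and we hold all experts to the same full-information benchmark. The worst-case advantage of bounded rationality is then as large as it can be.

### 1.1 Summary of Results

- **Tight thresholds.** Arbitrarily small worst-case regret requires $\Theta(\sqrt n)$ options with rational experts, $\Theta((\log n/\log\log n)^2)$ with quantal response, and $\Theta(\log n)$ with arbitrary noise (Theorem 3.1). In each case the aggregator simply adds one score per report.
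- **Bounded rationality advantage.** For menu sizes between the first two thresholds, noisy experts asymptotically deliver all their information on every structure. Rational experts are asymptotically useless in the worst case.
- **Unknown rationality.** $O(\log^2n/\log\log n)$ options suffice when experts have different signal distributions and unknown rationality levels in a known range (Theorem 3.2).
- **Many states.** With $k$ states, the comparison is $\Theta(n^{(k-1)/2})$ against a power of $\log n$ (Theorem 3.3).

### 1.2 Related Work

**Robust Aggregation.** Arieli, Babichenko and Smorodinsky (2018) introduced regret against an omniscient aggregator. They showed that, without the prior, even the exact forecasts of many i.i.d. experts are asymptotically useless in the worst case; see also Prelec, Seung and McCoy (2017). Our chain of confusable structures in Lemma A.2 follows the idea of those impossibility results. Later work treats two forecasters (Guo et al., 2025; Chen, Peng and Tang, 2026), correlated binary advice (Arieli et al., 2023), and the benefits of base rate neglect (Kong, Wang and Wang, 2024). With a known prior and exact forecasts, Bayes' rule has no regret. Our difficulty comes entirely from finite menus.

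**Decentralized Detection.** When the signal structure is known, deterministic likelihood-ratio quantizers are optimal (Tsitsiklis, 1993). Pensia, Jog and Loh (2022) show that $M$ messages then inflate the sample complexity $n^*$ by a factor $O(\max\{1,\log n^*/M\})$, and that this is tight; see also Bhatt et al. (2021). The order $\log n$ is therefore already known for quantizers tailored to the structure. İnan et al. (2022) consider an uninformed fusion center, but their sensors still tailor their scores to their own distributions. Our menu and scores must serve all structures at once.

**Benefits of Noise.** Randomization is known to help in finite-memory testing (Hellman and Cover, 1971), dithered quantization (Gray and Stockham, 1993), threshold arrays (Stocks, 2000; Zozor, Amblard and Duchêne, 2007) and decentralized estimation (Luo, 2005). Our $O(\log n)$ bound uses unbiased rounding on a geometric grid, an idea at least as old as Morris (1978). Logit experts cannot round in this way, since their choice probabilities must form an exponential family. Determining the cost of that restriction is our main technical contribution.

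## 2 Model Setup

The state is $\omega\in\{0,1\}$. The prior $\mu=\Pr[\omega=1]\in(0,1)$ is fixed and known to the decision maker (DM). Expert $i\in\{1,\dots,n\}$ sees a signal $S_i$ and forms the posterior $p_i=\Pr[\omega=1\mid S_i]$. We write $\Theta^{ciid}$ for the signal structures with prior $\mu$ whose signals are i.i.d. given $\omega$.

A *menu* has $M$ options, and option $a$ pays the expert $v_a(\omega)\in\mathbb R$. All experts face the same menu. An expert with posterior $p$ and rationality $\lambda\in(0,\infty)$ chooses $a$ with probability
$$\psi_a(p)\ \propto\ \exp\big(\lambda\,[\,p\,v_a(1)+(1-p)\,v_a(0)\,]\big).$$
A perfectly rational expert ($\lambda=\infty$) chooses uniformly among her best options. The ballot of Huang, Xia and Kong has two options, with payoff $+1$ for naming the state and $-1$ otherwise. As a baseline we also consider arbitrary *response functions* $\psi$, which map posteriors to distributions on $M$ options.

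### 2.1 Decision Aggregation

An aggregator $f$ maps the chosen options $X_1,\dots,X_n$ to a possibly random guess. The DM earns $+1$ for a correct guess and $-1$ otherwise. Her expected utility under structure $\theta$ is $U(f,\psi,\theta)$.

**Omniscient Aggregator.** The benchmark knows $\theta$ and sees the signals. Its posterior is $p^*=\Pr[\omega=1\mid S_1,\dots,S_n]$ and its utility is $U^*(\theta)=\mathbb E|2p^*-1|$. Unlike a benchmark that sees only reports, it does not weaken when the experts become noisier or the menu becomes coarser.

**Optimal Robust Aggregator.** Define
$$\mathrm{Reg}_\lambda(n,M)=\inf_{\text{menu},\,f}\ \sup_{\theta\in\Theta^{ciid}}\big[U^*(\theta)-U(f,\psi,\theta)\big],$$
where menus have at most $M$ options. Define $\mathrm{Reg}_{\rm any}(n,M)$ in the same way, with arbitrary response functions in place of menus. Ignoring the experts and following the prior has worst-case regret
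$$R_0=2\min\{\mu,1-\mu\}.$$

## 3 Theoretical Results

Say that $\mathrm{Reg}$ has *threshold* $T(n)$ if, for every $\varepsilon>0$, there are $c,C>0$ such that for all large $n$,
$$M\ge C\,T(n)\ \Rightarrow\ \mathrm{Reg}(n,M)\le\varepsilon,\qquad M\le c\,T(n)\ \Rightarrow\ \mathrm{Reg}(n,M)\ge R_0-\varepsilon .$$

**Theorem 3.1 (Main Theorem).** *Fix $\mu\in(0,1)$.*

1. ***Perfect Rationality.*** *$\mathrm{Reg}_\infty$ has threshold $\sqrt n$.*
2. ***Quantal Response.*** *For every $\lambda\in(0,\infty)$, $\mathrm{Reg}_\lambda$ has threshold $(\log n/\log\log n)^2$. Here one can take $c=10^{-6}$ and $C=100$ for every $\varepsilon$.*
3. ***Arbitrary Noise.*** *$\mathrm{Reg}_{\rm any}$ has threshold $\log n$.*

*In particular, if $M\ge100(\log n/\log\log n)^2$ and $M=o(\sqrt n)$, then $\mathrm{Reg}_\lambda(n,M)\to0$ while $\mathrm{Reg}_\infty(n,M)\to R_0$.*

No group can beat the omniscient aggregator. So on *every* structure, the noisy group with an uninformed DM comes within $o(1)$ of any rational group, even one whose menu and aggregator are tailored to that structure.

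With an extra factor of $\log\log n$, the DM need not know the rationality levels.

**Theorem 3.2 (Unknown Rationality).** *Fix $\lambda>0$, $\Lambda\ge1$ and $\varepsilon>0$. For large $n$ there are a menu with $O(\log^2n/\log\log n)$ options and an estimate $\hat p(X_1,\dots,X_n)$ with $\mathbb E|\hat p-p^*|\le\varepsilon$. This holds simultaneously for all conditionally independent signals, identically distributed or not, and all individual rationality levels $\lambda_i\in[\lambda,\Lambda\lambda]$.*

The model extends directly to $k$ states, with a payoff for each option in each state.

**Theorem 3.3 (Many States).** *Fix $k\ge2$, a prior with smallest entry $\mu_{\min}>0$, and $0<\varepsilon<\mu_{\min}/2$. With rational experts, the fewest options that achieve worst-case regret at most $\varepsilon$ is $\Theta(n^{(k-1)/2})$. Under quantal response, $(\log n)^{3k(k-1)/2}$ options suffice for large $n$, even with the heterogeneous experts of Theorem 3.2.*

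Only the product of $\lambda$ and the payoffs matters. If payoffs are normalized, the least rationality that works is $\sqrt n$, up to logarithms.

**Proposition 3.4 (Bounded Payoffs).** *Take two states and restrict payoffs to $[-1,1]$. If $\lambda=o(\sqrt n)$, the minimax regret tends to $R_0$ for every menu size. If $\sqrt n\log^2n\le\lambda<\infty$, part 2 of Theorem 3.1 still holds.*

**Proof Sketch of Theorem 3.1.** The proof, given in Appendix A, has three steps.

1. **Reduction to Estimation.** Let $x$ measure how far an expert's posterior lies from the prior. Regret is small if the options carry labels that estimate $x$ with bias and mean squared error much smaller than $x^2+1/n$. Conversely, any nontrivial regret yields labels that achieve this up to a constant factor. Parts 1 and 3 follow quickly.
2. **Construction of the Menu.** Under a quadratic scoring rule, logit choice adds unbiased Gaussian noise to a belief. Gauss–Hermite quadrature imitates this with $O(\log n/\log\log n)$ options, over a range of $|x|$ spanning a power of $\log n$. We need $O(\log n/\log\log n)$ such ranges.
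3. **Optimality of the Menu.** At each scale, the bias is governed by an exponential sum. This sum is tiny near zero but large somewhere on the imaginary axis, so Turán's lemma forces it to have many terms. A counting argument limits how far different scales can share terms.

## 4 Discussion and Future Work

When the signal structure is known, the DM can place the boundaries between options where they matter. When it is unknown, decision noise substitutes for that knowledge. Freely designed noise attains the order $\log n$ of the known-structure problem, and logit noise costs less than the square of it.

The results are asymptotic, the constants are large, and we report no experiments. The DM must know the prior. The lower bounds assume a common menu, as is natural for anonymous experts. They do not cover a DM who dithers by giving different experts different menus.

We leave open the tight menu size under quantal response when $k\ge3$, and whether unknown rationality really costs the factor $\log\log n$.

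## A Proofs for Theoretical Results

Throughout, $n$ is large relative to all fixed parameters, logarithms are natural, and
$$L=\log n,\qquad \delta=n^{-1/2},\qquad d(x)=x^2+1/n,\qquad B=1/\min\{\mu,1-\mu\}.$$

An expert with posterior $p$ has *evidence* $x=(p-\mu)/(\mu(1-\mu))$. It lies in an interval $I$ with $[-1,1]\subset I\subset[-B,B]$. By Bayes' rule, the possible unconditional laws of $x$ are exactly the mean-zero laws $\nu$ on $I$. In state $\omega$, the law of $x$ has density $1+(\omega-\mu)x$ with respect to $\nu$.

We regard $\psi$ as a function of $x$, and a menu as a list of arbitrary affine functions of $x$. If option $a$ carries a real label $y_a$, then $Y$ is the chosen label and $\mathbb E_x$ is expectation under $\psi(x)$. The point mass at $x$ is $\langle x\rangle$.

We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\Delta(P,Q)=\sum_a(P_a-Q_a)^2/(P_a+Q_a)$. Both are jointly convex and do not increase under processing. Moreover $\mathrm{TV}\le H$, the quantity $H^2$ is subadditive over products, and $H^2$ is at most each of $\mathrm{KL}$, $\chi^2$ and $\Delta$.

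### A.1 Reduction to Estimation

Call labels *$\gamma$-faithful* if, for all $x\in I$,
$$|\mathbb E_xY-x|\le\gamma\,d(x),\qquad \mathbb E_x(Y-x)^2\le\gamma\,d(x).\tag{1}$$

**Lemma A.1 (Faithful Labels Suffice).** *For every $\varepsilon>0$ there are $\gamma>0$ and $G:\mathbb R\to\mathbb R$, depending only on $\varepsilon$ and $\mu$, with the following property. Let the signals be conditionally independent. Let each expert produce $Y_i$ from $S_i$ and private randomness so that (1) holds conditionally on $S_i$. Then the estimate defined by*
$$\operatorname{logit}\hat p=\operatorname{logit}\mu+\sum_iG(Y_i)$$
*satisfies $\mathbb E|\hat p-p^*|\le\varepsilon$. Guessing $1$ when $\hat p\ge1/2$ has regret at most $4\varepsilon$.*

*Proof.* The last claim follows from the first. A guess that differs from the omniscient one costs $2|2p^*-1|\le4|\hat p-p^*|$.

Fix $\kappa\in(0,1/2]$. Put
$$e_\omega(x)=1+(1-\kappa)(\omega-\mu)x\in[\kappa,B],\qquad \ell=\log(e_1/e_0).$$
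Since $\ell'=(1-\kappa)/(e_0e_1)\le2$ on $[-1/2,1/2]$, we have $|\ell(x)|\le b|x|$ on $I$, with $b=2\log(B/\kappa)$. Extend $\ell$ to a $C^2$ function $G$ on $\mathbb R$ with $|G'|,|G''|\le\Gamma$, where $\Gamma$ depends only on $\kappa$ and $\mu$.

Let $V=\sum_i\mathbb Ex_i^2$, $W=\sum_i\ell(x_i)$ and $\hat W=\sum_iG(Y_i)$. Given the signals, the errors $G(Y_i)-\ell(x_i)$ are independent. By Taylor's theorem, their means are at most $2\Gamma\gamma d(x_i)$ in absolute value. Their second moments are at most $\Gamma^2\gamma d(x_i)$. For $\gamma\le1$ this gives
$$\mathbb E|\hat W-W|\le2\Gamma\gamma(V+1)+\Gamma\sqrt{\gamma(V+1)}\le3\Gamma\sqrt\gamma\,(V+1).\tag{2}$$

**Case $V\le\kappa^{-1/2}$.** Consider the auxiliary model in which $x_i$ has density $e_\omega$ in state $\omega$. Its exact posterior $\tilde p$ satisfies $\operatorname{logit}\tilde p=\operatorname{logit}\mu+W$. The true and auxiliary densities differ by at most $\kappa|x|$, and $e_\omega\ge\kappa$. So expert $i$ contributes at most $\kappa\,\mathbb Ex_i^2$ to $H^2$. The two laws of $(\omega,x_1,\dots,x_n)$ are therefore within $\sqrt{\kappa V}\le\kappa^{1/4}$ in total variation.

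The function $(\omega-\tilde p)\operatorname{sgn}(p^*-\tilde p)$ of these variables is bounded by $1$. Its mean is $\mathbb E|p^*-\tilde p|$ in the true model and $0$ in the auxiliary one. With (2),
$$\mathbb E|\hat p-p^*|\le2\kappa^{1/4}+3\Gamma\sqrt\gamma\,(\kappa^{-1/2}+1).$$

**Case $V>\kappa^{-1/2}$.** Using $x\ell(x)\ge0$, then $\mathrm{KL}\ge H^2$, and then $e_1-e_0=(1-\kappa)x$,
$$\mathbb E[\ell(x_i)\mid\omega=1]\ \ge\ \mathbb E[e_1\ell]\ \ge\ \mathbb E(\sqrt{e_1}-\sqrt{e_0})^2\ \ge\ \frac{\mathbb Ex_i^2}{16B}.$$
The same bound holds for $-\ell$ in state $0$. Given $\omega$, the variable $(2\omega-1)W$ thus has mean at least $V/(16B)$ and variance at most $Bb^2V$.

By Chebyshev's inequality, it is at least $V/(32B)$ except with probability $1024B^3b^2\sqrt\kappa$. By (2), $|\hat W-W|\le V/(64B)$ except with probability $384B\Gamma\sqrt\gamma$. Since $p^*$ is the conditional mean of $\omega$ given the signals and labels,
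$$\mathbb E|\hat p-p^*|\le\mathbb E|\hat p-\omega|\le1024B^3b^2\sqrt\kappa+384B\Gamma\sqrt\gamma+Be^{-1/(64B\sqrt\kappa)}.$$

Choosing first $\kappa$ and then $\gamma$ small makes both bounds at most $\varepsilon$. ∎

For the converse, let $\nu$ be any finitely supported law on $I$, not necessarily of mean zero. Write $m_1(\nu)$ and $m_2(\nu)$ for its first two moments, and $Q_\nu=\int\psi\,d\nu$ for the law of the report. The *blind spot* of $\psi$ is
$$\Phi(\psi)=n\cdot\sup\big\{m_1(\nu)-m_1(\nu'):\ m_2(\nu),\ m_2(\nu'),\ \Delta(Q_\nu,Q_{\nu'})\le1/n\big\}.$$
It measures how much total evidence the group can hold without showing it.

**Lemma A.2 (Large Blind Spots Force Trivial Regret).** *For every $\varepsilon>0$ there is $K\ge1$ such that the following holds for large $n$. If $\Phi(\psi)>K$, every aggregator has worst-case regret at least $R_0-\varepsilon$.*

*Proof.* Fix a large integer $J$. Put $r_j=J2^j$, $K=4r_J^2$ and $t=K^{-1/2}$. Take $\nu,\nu'$ witnessing $\Phi(\psi)>K$, and for $\alpha\in[0,1]$ let
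$$\nu_\alpha=t\big[(1-\alpha)\nu+\alpha\nu'\big]+t\langle-m_1(\nu)\rangle+(1-2t)\langle0\rangle .$$
Then $m_2(\nu_\alpha)\le2t/n$, and $H^2(Q_{\nu_\alpha},Q_{\nu_0})\le t/n$ by convexity. The mean of $\nu_\alpha$ takes every value in $[-2r_J/n,0]$.

For $j=1,\dots,J$ define a structure $\theta_j$ as follows. With unconditional probability $(1+\mu)r_j/n\le1/2$, an expert sees a *clue*, which has evidence $x^*=1/(1+\mu)$. Otherwise her evidence has law $\nu_\alpha$, with $\alpha$ chosen to make the overall mean zero. Since $1+(\omega-\mu)x^*=2^\omega/(1+\mu)$, a clue has probability $r_{j+\omega}/n$ in state $\omega$.

Given $\omega$ and no clue, the evidence has density proportional to $1+(\omega-\mu)x$ with respect to $\nu_\alpha$. Its $\chi^2$-divergence from $\nu_\alpha$ is at most $4m_2(\nu_\alpha)\le8t/n$. By the triangle inequality, one report under $(\theta_j,\omega)$ is therefore within Hellinger distance $4\sqrt{t/n}$ of $P_{j+\omega}$, where
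$$P_j=(r_j/n)\,\psi(x^*)+(1-r_j/n)\,Q_{\nu_0}.$$
The $n$ reports are within $4\sqrt t$ of $P_{j+\omega}^{\otimes n}$ in total variation.

Let $f_j$ be the probability that the aggregator guesses $1$ under $P_j^{\otimes n}$. Its error probability under $\theta_j$ is at least
$$\min\{\mu,1-\mu\}\,(1-f_{j+1}+f_j)-4\sqrt t .$$
The sum over $j$ telescopes, so for some $j$ this is at least $\min\{\mu,1-\mu\}(1-1/J)-4\sqrt t$.

The omniscient aggregator can compare the number of clues with $3r_j/2$. By Chebyshev's inequality it errs with probability at most $8/r_j\le4/J$. The regret is thus at least $R_0(1-1/J)-8\sqrt t-8/J$, which tends to $R_0$ as $J\to\infty$. ∎

The next lemma adapts the duality between two-point lower bounds and linear estimators (Donoho and Liu, 1991; Polyanskiy and Wu, 2019).

**Lemma A.3 (Small Blind Spots Yield Labels).** *If $\Phi(\psi)\le K$, there are labels such that, for all $x\in I$,*
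$$|\mathbb E_xY-x|\le K\,d(x),\qquad\mathbb E_xY^2\le8K^2d(x).\tag{3}$$

*Proof.* Given $\nu,\nu'$, let $S=1/n+m_2(\nu)+m_2(\nu')+\Delta(Q_\nu,Q_{\nu'})$. Give each law weight $1/(nS)$ and put the remaining weight on $\langle0\rangle$. The resulting pair is feasible in the definition of $\Phi$. Hence $m_1(\nu)-m_1(\nu')\le KS$.

Next,
$$\Delta(P,Q)=\max_{h\in[-1,1]^M}\sum_a\big[2(P_a-Q_a)h_a-(P_a+Q_a)h_a^2\big].$$
Substitute this sum for $\Delta$ in $KS-m_1(\nu)+m_1(\nu')$. The result is concave and continuous in $h$ on a compact convex set, and affine in $(\nu,\nu')$. For such functions the maximum over $h$ and the infimum over $(\nu,\nu')$ commute (Fan, 1953). So one $h$ works for all pairs. For point masses this says
$$x-x'\le K\big[1/n+x^2+x'^2+2\mathbb E_xh-2\mathbb E_{x'}h-\mathbb E_xh^2-\mathbb E_{x'}h^2\big].$$

Taking $x'=x$ gives $\mathbb E_xh^2\le x^2+1/(2n)$. Set $y_a=2K(h_a-\mathbb E_0h)$. The pairs $(x,0)$ and $(0,x)$ give the first bound in (3). The second follows from $\mathbb E_xY^2\le8K^2(\mathbb E_xh^2+\mathbb E_0h^2)$. ∎

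Suppose now that some aggregator has worst-case regret below $R_0-\varepsilon$. The last two lemmas give labels such that, with $K=K(\varepsilon)$,
$$|\mathbb E_xY-x|\le2Kx^2,\qquad\mathbb E_xY^2\le16K^2x^2\qquad(\delta\le x\le1).\tag{4}$$

### A.2 Perfect Rationality and Arbitrary Noise

*Proof of Theorem 3.1, part 1.* The upper envelope of $M$ lines has at most $M$ pieces. So $\psi$ is constant on an open subinterval of $(0,\delta)$ of length $\delta/M$. Point masses in this subinterval give $\Phi(\psi)\ge\sqrt n/M$, and Lemma A.2 gives the lower bound.

For the upper bound, let $\zeta(x)=\sqrt n\arctan(\sqrt n\,x)$, so that $\zeta'=1/d$. Use as labels the points $y$ with $\zeta(y)\in\gamma\mathbb Z$. There are at most $\pi\sqrt n/\gamma+1$ of them. Give label $y$ the expected payoff $2yx-y^2$, so that a rational expert picks a nearest label.

Some label $y$ between $0$ and $x$ has $|\zeta(x)-\zeta(y)|\le\gamma$, and hence $|x-y|\le\gamma d(x)$. This implies (1) once $\gamma(B^2+1)\le1$. Apply Lemma A.1. ∎

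*Proof of Theorem 3.1, part 3.* Use the labels $0$ and $\pm\gamma\delta(1+\gamma)^j$, for $j=0,1,\dots$, until they span $I$. For fixed $\gamma\le1$ there are $O(L)$ of them. Round $x$ to one of its two neighbors without bias. The error is at most $\gamma\max\{|x|,\delta\}$, so (1) holds and Lemma A.1 applies.

Conversely, assume (4) and let $\delta\le x\le n^{-1/4}$. Then $\mathbb E_xY\ge3x/4$. If no label lay in $(x/4,64K^2x]$, we would have
$$\mathbb E_xY\le x/4+\mathbb E_xY^2/(64K^2x)\le x/2 .$$
So each such interval contains a label. The intervals for $x=\delta(256K^2)^j$ are disjoint, which gives $M\ge L/(4\log(256K^2))$. ∎

### A.3 Construction of the Quantal Response Menu

We first build a small menu that works at one scale. We then join rescaled copies of it, with payoffs that steer each expert to a suitable copy.

A *block for the range* $\Lambda\ge1$ consists of $m=O(L)$ nodes $\xi_l$ and weights $\pi_l\in(0,1]$ with the following properties for every $\beta\in[1,\Lambda]$.

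- **(B1)** $|\xi_l|\le4\sqrt L$ and $\log(1/\pi_l)=O(L)$.
- **(B2)** $\sum_l(\pi_le^{\xi_lz})^\beta\ge1$ for all real $z$.
- **(B3)** Let $|z|\le L^{1/4}$, and draw a node $\xi$ with probabilities proportional to $(\pi_le^{\xi_lz})^\beta$. Then $|\mathbb E\xi-z|\le1/n$ and $\mathbb E(\xi-z)^2\le2$.

**Lemma A.4 (Blocks).** *For $\Lambda=1$ there is a block with $m=\lceil5L/\log L\rceil$. For every fixed $\Lambda$ there is a block with $m=O(L)$.*

*Proof.* **Known rationality.** Take the $m$-point Gauss–Hermite rule for a standard normal $Z$. We use these classical facts (Szegő, 1975).

- The rule is symmetric, its weights are positive and sum to one, and $|\xi_l|\le2\sqrt m$.
- For a polynomial $g$, the error $\mathbb Eg(Z)-\sum_l\pi_lg(\xi_l)$ is a positive multiple of $g^{(2m)}$ at some real point.
- $1/\pi_l=\sum_{i<m}h_i(\xi_l)^2$, where the orthonormal Hermite polynomials satisfy $\sqrt{i+1}\,h_{i+1}(\xi)=\xi h_i(\xi)-\sqrt i\,h_{i-1}(\xi)$.

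The recurrence gives $|h_i(\xi)|\le(1+|\xi|)^i$. So $\log(1/\pi_l)=O(m\log m)=O(L)$, which gives (B1). Jensen's inequality gives (B2).

Let $F(z)=\sum_l\pi_le^{\xi_lz}$. The odd moments of the rule vanish. Its even moments are at most those of $Z$, with equality below order $2m$. Hence, for complex $|z|\le L^{1/4}+1$,
$$|F(z)-e^{z^2/2}|\le\sum_{j\ge m}\frac{(|z|^2/2)^j}{j!}\le2\Big(\frac{e\sqrt L}{m}\Big)^m=e^{-(5/2-o(1))L}\le n^{-2}.$$
By Cauchy's estimates, the first two derivatives of this difference are $O(n^{-2})$ for $|z|\le L^{1/4}$. Since $F\ge1$ on the real line,
$$\mathbb E\xi-z=\frac{F'-zF}{F}=O(Ln^{-2}),\qquad\mathbb E(\xi-z)^2=\frac{F''-2zF'+z^2F}{F}=1+O(Ln^{-2}).$$
This is (B3).

**Unknown rationality.** Let $h=(\Lambda L)^{-1/2}$. Take the nodes $h\mathbb Z\cap[-4\sqrt L,4\sqrt L]$, with weights $e^{-\xi^2/2}$. Then (B1) is immediate, and the node $0$ gives (B2).

The choice probabilities are proportional to $e^{-\beta(\xi-z)^2/2}$. Poisson summation gives
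$$\sum_{\xi\in h\mathbb Z}e^{-\beta(\xi-z)^2/2}=F_0\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2/(\beta h^2)}\cos\frac{2\pi jz}{h}\Big),\qquad F_0=\frac{\sqrt{2\pi/\beta}}{h}\ge1 .$$
Here $1/(\beta h^2)\ge L$. For $|z|\le L^{1/4}$, the lattice points that are not nodes satisfy $|\xi-z|\ge3\sqrt L$. So if $F(z)$ now denotes the same sum taken over the nodes only, then $F/F_0-1$, $F'/F_0$ and $F''/F_0$ are all $O(n^{-3})$. Finally,
$$\mathbb E\xi-z=\frac{F'}{\beta F},\qquad\mathbb E(\xi-z)^2=\frac1\beta+\frac{F''}{\beta^2F},$$
which gives (B3). ∎

**Lemma A.5 (Joining Blocks).** *Given $\lambda>0$ and a block of size $m$ for the range $\Lambda$, there is a menu with $(16+o(1))\,mL/\log L$ options whose labels are $O(L^{-1/16})$-faithful at every rationality level in $[\lambda,\Lambda\lambda]$. Its payoffs satisfy $\lambda|v_a(\omega)|\le\sqrt n\,L^2$.*

*Proof.* Put $\rho=L^{1/16}$, $b_j=\delta\rho^j$ and $A=8L/\delta$. Let $J=(8+o(1))L/\log L$ be the largest integer with $b_J\le B$. For $-J\le j\le J$ define
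$$s_j=\delta\rho^{|j|-2},\qquad g_j(x)=A\sum_{i=1}^{|j|}\big(\operatorname{sgn}(j)\,x-b_i\big).$$
Option $(j,l)$ has label $s_j\xi_l$ and expected payoff
$$\frac1\lambda\Big[g_j(x)+\log\pi_l+\frac{\xi_l\,x}{s_j}\Big].$$
The bracket is $O(\sqrt n\,L^2/\log L)$ on $I$, which proves the payoff bound. An expert with rationality $\beta\lambda$ who chooses copy $j$ draws a node as in (B3), with $z=x/s_j$.

Assume $x\ge0$; the other case is symmetric. Let $\bar x=\max\{x,\delta\}$, and choose $j\ge0$ with $b_j\le\bar x<b_{j+1}$.

**Near copies.** If $|i-j|\le1$, then $s_i\le\bar x/\rho$ and $x/s_i\le\rho^4=L^{1/4}$. Conditionally on such a copy, (B3) bounds the bias by $s_i/n\le B\,d(x)/\rho$. It bounds the mean squared error by $2s_i^2\le2d(x)/\rho^2$.

**Far copies.** The increment $g_i(x)-g_{i-1}(x)$ equals $A(x-b_i)$ for $i\ge1$ and $A(x+b_{1-i})$ for $i\le0$. It is nonnegative for $i\le j$ and negative for $i>j$. For $i=j-1$ and $i=j+2$, its absolute value is at least $A\bar x/2$. Hence $g_i(x)\le g_j(x)-A\bar x/2$ whenever $|i-j|\ge2$.

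By (B1) and (B2), such a copy is chosen with probability at most
$$m\exp\Big(\beta\Big[\frac{4\sqrt L\,\bar x}{s_0}-\frac{A\bar x}{2}\Big]\Big)=m\exp\Big(\frac{\beta\bar x}{\delta}\big(4L^{5/8}-4L\big)\Big)\le m\,n^{-3}.$$
All labels are $O(\sqrt L)$. So the far copies together add $O(n^{-2})$ to the bias and to the mean squared error. Since $d(x)\ge1/n$, the lemma follows. ∎

Combine Lemmas A.1, A.4 and A.5. The first block gives $(80+o(1))(L/\log L)^2$ options, which proves the upper bound in part 2 of Theorem 3.1. The second block proves Theorem 3.2.

### A.4 Optimality of the Quantal Response Menu

We use the following form of Turán's lemma (Nazarov, 1993). There is an absolute constant $C_0$ such that every $g(t)=\sum_{l=1}^mc_le^{\mathrm i\tau_lt}$, with complex $c_l$ and real $\tau_l$, satisfies
$$\max_{[0,T]}|g|\le(C_0T/T')^{m-1}\max_{[0,T']}|g|\qquad(0<T'\le T).\tag{5}$$
The bound also holds when the $c_l$ are polynomials in $t$, with $m$ replaced by the *order* $\sum_l(1+\deg c_l)$. To see this, replace $t$ in each polynomial by $(e^{\mathrm iht}-1)/(\mathrm ih)$ and let $h\to0$.

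*Proof of the lower bound in Theorem 3.1, part 2.* Under quantal response, $\psi_a(x)\propto w_ae^{T_ax}$ with weights $w_a>0$ and real *slopes* $T_a$. Assume (4) and $M\le L^2$. We show that $M>10^{-6}(L/\log L)^2$. Put
$$D=\lceil L^{80}\rceil,\qquad x_j=\delta D^j,\qquad q=\Big\lfloor\frac{L}{640\log L}\Big\rfloor,\qquad r=\frac1{2L^2}.$$
We use the levels $j\ge0$ with $2x_j\le n^{-1/4}$. Their number is $J=(1/320+o(1))L/\log L$.

At level $j$, partition the line of slopes into half-open *cells* whose endpoints are the multiples of $4L^3/x_j$. Each cell splits into $D$ children at the next level. The *excess* of a cell is the number of options whose slope lies in the cell but outside its fullest child. Steps 1–3 show that every level has a cell with excess greater than $q$.

**Step 1: An exponential sum that is small near zero.** Fix $j$. Some option $b$ is a most likely choice throughout a closed subinterval of $[x_j,2x_j]$ of length $x_j/M$. Let $x^\circ$ be the midpoint of that subinterval, and set
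$$\pi_a=\psi_a(x^\circ),\qquad\tau_a=x_j(T_a-T_b),\qquad u_a=(y_a-x^\circ)/x_j,$$
$$\varphi(z)=\sum_a\pi_ae^{\tau_az},\qquad N(z)=\sum_a\pi_a(u_a-z)e^{\tau_az}.$$
By (4), $(\mathbb E_xu^2)^{1/2}\le10K$ for every $x\in[x_j,2x_j]$.

For real $|z|\le r$, the point $x=x^\circ+x_jz$ lies in the subinterval, and $\psi_a(x)=\pi_ae^{\tau_az}/\varphi(z)$. Thus $\pi_ae^{\tau_az}\le\pi_b\le1$, which gives
$$\varphi(z)\le L^2,\qquad\pi_a\le e^{-r|\tau_a|}.\tag{6}$$
For these $z$ we have $N(z)=\varphi(z)(\mathbb E_xY-x)/x_j$. Hence $|N(z)|\le4KL^2n^{-1/4}$ by (4). For complex $|z|\le r$,
$$|N(z)|\le\varphi(\operatorname{Re}z)(10K+1)\le11KL^2 .$$

In the upper half-disc of radius $r$, the harmonic measure of the diameter at $\mathrm it$ is $1-\frac4\pi\arctan(t/r)$. This exceeds $1/2$ for $t\le r/3$. Since $\log|N|$ is subharmonic,
$$|N(\mathrm it)|\le11KL^2n^{-1/8}\le n^{-1/9}\qquad(0\le t\le r/3).\tag{7}$$

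**Step 2: The sum is large further out.** The triangular probability density on $[-L^5,L^5]$ has a nonnegative Fourier transform. So the average of $|\varphi(\mathrm it)|^2$ against it is at least $\sum_a\pi_a^2\ge L^{-2}$. The range $|t|\le L^2$ contributes at most $2L^{-3}$. As $|\varphi(\mathrm it)|$ is even in $t$, some $t\in[L^2,L^5]$ has $|\varphi(\mathrm it)|\ge1/(2L)$. At this point,
$$|N(\mathrm it)|\ge t\,|\varphi(\mathrm it)|-\sum_a\pi_a|u_a|\ge L/2-10K\ge2.\tag{8}$$

**Step 3: Every level has a large excess.** Suppose that all cells at level $j$ have excess at most $q$. We approximate $N(\mathrm it)$ on $[0,L^5]$ by a sum of small order.

First discard the options with $|\tau_a|>2L^3$. By (6), each has $\pi_a\le1/n$. By Cauchy–Schwarz, their total contribution is at most $10KL/\sqrt n+L^7/n\le n^{-1/3}$.

The remaining slopes lie in at most two cells. They therefore consist of at most $2q$ individual options and at most two clusters, each contained in one child. Within a cluster, the $\tau_a$ are within $4L^3/D$ of a common value $\tau$. For these options, replace $e^{\mathrm i\tau_at}$ by $e^{\mathrm i\tau t}$ times the Taylor polynomial of degree $q-1$ of $e^{\mathrm i(\tau_a-\tau)t}$. Each replacement has error at most $(4L^8/D)^q$.

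The resulting function $g$ has order at most $4q+2(q+1)\le8q$, and
$$|N(\mathrm it)-g(t)|\le n^{-1/3}+2L^5(4L^{-72})^q\qquad(0\le t\le L^5).$$
Apply (5) with $T=L^5$ and $T'=r/3$. Here $C_0T/T'\le L^8$, and $L^{64q}\le n^{1/10}$. With (7) and (8) we obtain
$$1\le\max_{[0,L^5]}|g|\le L^{64q}\Big(2n^{-1/9}+2L^5(4L^{-72})^q\Big)\le2n^{-1/90}+2L^5(4L^{-8})^q.$$
The right side tends to zero, a contradiction.

**Step 4: Counting.** Mark the cells at the $J$ levels whose excess is greater than $q$. We claim that a cell containing $s$ options has at most $\max\{0,2s/q-1\}$ marked cells in its subtree. We argue by induction from the finest level.

For an unmarked cell, add the bounds of its children. For a marked cell, consider how many children have marks in their subtrees.

- If none does, the count is $1\le2s/q-1$, because $s>q$.
- If exactly one does, that child holds at most $s-q$ options. The count is at most $1+2(s-q)/q-1\le2s/q-1$.
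- If at least two do, the count is at most $1+2s/q-2$.

This proves the claim, so at most $2M/q$ cells are marked. By Step 3, at least $J$ are. Therefore
$$M\ge\frac{qJ}{2}=\Big(\frac1{409600}+o(1)\Big)\Big(\frac L{\log L}\Big)^2.$$
This completes the proof of Theorem 3.1. ∎

*Proof of Proposition 3.4.* The second claim follows from the payoff bound in Lemma A.5, since the lower bound above covers all menus.

For the first claim, payoffs in $[-1,1]$ give $|T_a|\le\lambda/2$. For $x>0$, each ratio $\psi_a(x)/\psi_a(0)$ then lies in $[e^{-\lambda x},e^{\lambda x}]$. So
$$\Delta(\psi(x),\psi(0))\le2\tanh^2(\lambda x/2)\le\lambda^2x^2 .$$
Taking $x=\delta/\max\{1,\lambda\}$ gives $\Phi(\psi)\ge\sqrt n/\max\{1,\lambda\}\to\infty$. Apply Lemma A.2. ∎

### A.5 Many States

*Proof of Theorem 3.3.* Posteriors are now vectors $p$ in the simplex. For the upper bounds, we build one menu for each pair of states and combine the resulting estimates.

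**Reduction to pairs.** For a pair $e=\{s,t\}$, conditioning on $\omega\in e$ gives a binary problem with conditionally independent signals. Its prior is $\mu_s/(\mu_s+\mu_t)$, and an expert's posterior is $p_s/(p_s+p_t)$. Let $\hat q_e$ be an estimate of its omniscient posterior $q_e^*$, and put $\rho_e(p)=p_s-\hat q_e(p_s+p_t)$. Then
$$\mathbb E|\rho_e(p^*)|=\mathbb E\big[\mathbf 1\{\omega\in e\}\,|\hat q_e-q_e^*|\big].\tag{9}$$

Let $\hat p$ minimize $\sum_e|\rho_e(p)|$ over the simplex. We have the identity
$$p_s^*\hat p_t-p_t^*\hat p_s=\rho_e(p^*)(\hat p_s+\hat p_t)-\rho_e(\hat p)(p_s^*+p_t^*).$$
Summed over $t$, its left side gives $p_s^*-\hat p_s$. Hence $\|\hat p-p^*\|_1\le4\sum_e|\rho_e(p^*)|$. Guessing a most likely state under $\hat p$ has regret at most $2\,\mathbb E\|\hat p-p^*\|_1$. It therefore suffices to make (9) small for each pair.

The full menu is the product of the pair menus, with payoffs added. If a binary menu is paid in states $s,t$ and pays zero elsewhere, its expected payoffs are the binary ones multiplied by $r=p_s+p_t$.

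**Rational experts: upper bound.** Use the menu of Section A.2 for each pair. Whenever $r>0$, the expert chooses as in the binary problem, so Lemma A.1 makes (9) small.

Her best option changes only across $O(\sqrt n)$ hyperplanes. These cut the $(k-1)$-dimensional simplex into $O(n^{(k-1)/2})$ regions. Keep one best option for each region. By continuity the upper envelope is unchanged, so every choice remains optimal in the product menu.

**Quantal response: upper bound.** Logit choices in the factors of a product menu are independent, so consider one pair. Take the menu of Theorem 3.2 for the range $[\lambda,4\Lambda\lambda]$. For $j=0,\dots,J=\lceil2\log_2n\rceil$, put $c_j=2^{-j}$ and include a copy of this menu with payoffs multiplied by $2/c_j$. Add $A(2c_jr-c_j^2)$ to the expected payoffs in copy $j$. This term is affine in $p$.

Call copy $j$ *suitable* if $c_j/2\le r\le2c_j$. Within a suitable copy, the effective rationality $2r\lambda_i/c_j$ lies in $[\lambda,4\Lambda\lambda]$, so the labels are faithful.

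Suppose $r\ge n^{-2}$ and copy $j$ is unsuitable. Then an adjacent $c_{j\pm1}$ is closer to $r$ by at least $c_J$, so its added payoff is larger by at least $Ac_J^2$. For large $A$, unsuitable copies are therefore chosen with probability at most $n^{-3}$, uniformly. Thus (1) holds with $\gamma=o(1)$ whenever $r\ge n^{-2}$.

The probability that $\omega\in e$ and some expert has $r<n^{-2}$ is at most $1/n$. For the analysis, replace the labels of such experts by their exact evidence. This changes (9) by at most $1/n$, and Lemma A.1 applies. Each pair uses $O(L^3/\log L)\le L^3$ options.

**Rational experts: lower bound.** Use the coordinates $x_s=p_s/\mu_s-1$, which satisfy $\mu\cdot x=0$. A structure is a mean-zero law of $x$, with density $1+x_s$ in state $s$. The response is constant on each of at most $M$ convex cells, which cover the simplex up to a null set.

Fix a small $\eta>0$ and a large $R$. Some cell occupies at least a fraction $1/M$ of the ball $\{x:\mu\cdot x=0,\ \|x\|_\infty\le\eta\delta\}$. Its intersection with the ball has diameter at least $\eta\delta M^{-1/(k-1)}$. If $M\le c\,n^{(k-1)/2}$ with $c$ small, this intersection contains a segment from some $x'$ to $x'+(2R/n)w$, where $\mu\cdot w=0$ and $\max w-\min w=1$.

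Let $s$ and $t$ attain that maximum and minimum, respectively. Define
$$x^*=x'+\frac w2,\qquad\varrho=\frac{1+x_s^*}{1+x_t^*}\in[1.4,\,3],\qquad\alpha=\frac{(\varrho-1)R}{n},\qquad x''=x'+\alpha w .$$
Then $\psi(x'')=\psi(x')$. Consider two structures.

- $\theta_1$ puts mass $R/n$ on the clue $x^*$, mass $R/n$ on a signal revealing $u$ for each $u\notin\{s,t\}$, and mass $1/2$ on $x''$. The remaining mass sits at the point $x^\circ$ that makes the mean zero. This point satisfies $\|x^\circ\|_\infty\le2\eta\delta$.
- $\theta_2$ splits the mass at $x''$ into $\alpha$ at $x^*$ and $1/2-\alpha$ at $x'$. This preserves the mean.

Compare state $s$ under $\theta_1$ with state $t$ under $\theta_2$. No revealing signal occurs in either. The clue has the same probability in both, by the choice of $\varrho$. The other two signals induce the same responses in both, and each has probability $1/2+O(\eta\delta)$. One report therefore has $H^2=O(\eta^2/n)$, and the $n$ reports are within $O(\eta)$ in total variation.

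Under one of the two structures, the aggregator thus errs with probability at least $\mu_{\min}(1/2-O(\eta))$. The omniscient aggregator can follow a revealing signal if there is one, and otherwise count clues. It errs with probability $O(1/R)$. The regret is at least $\mu_{\min}-O(\eta+1/R)$, which exceeds $\varepsilon$ for small $\eta$ and large $R$. ∎
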